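# Polynomial Certificates for First Order Horn Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many equivalence and membership queries are needed to learn Horn expressions in first order logic. Even without function symbols, the published upper bounds are exponential in the number of variables per clause. We show that polynomially many queries suffice, with Horn hypotheses of polynomial size. Function free expressions with $m$ clauses and $N$ possible atoms per clause have certificates of size $6m^2N$, and are learnable with that many queries. A polynomial bound also holds over any signature, with recursion, function symbols, equality and existential consequents. These bounds count queries only, and the interpretations in membership queries may be exponentially large. Finally, the paper shows that renamable Horn formulas, and more generally q-Horn formulas, are learnable from entailment in polynomial time, although learning them from assignments is as hard as learning arbitrary CNF.

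## 1 Introduction

We work in the model of exact learning with equivalence and membership queries (Angluin, 1988). Propositional Horn expressions with $m$ clauses over $n$ variables can be learned with $O(m^2n)$ queries (Angluin, Frazier, and Pitt, 1992), and much effort has gone into lifting this result to first order logic. Polynomial bounds are known without recursion (Reddy and Tadepalli, 1997; ten Cate, Dalmau, and Kolaitis, 2013), and for acyclic programs with extra oracles (Arimura, 1997). For function free expressions with $k$ variables per clause, the bound of Khardon (1999) contains a factor $k^{\Theta(k)}$. The bound for closed expressions is also exponential in $k$ (Arias and Khardon, 2002). The lower bounds, which come from the VC dimension, are polynomial.

Arias, Feigelson, Khardon, and Servedio (2004) proposed attacking this gap with *certificates*, which characterize the number of queries when computation is ignored (Hegedűs, 1995; Hellerstein et al., 1996). They constructed certificates for propositional Horn expressions and identified two obstacles to lifting them: the number of possible consequents is unbounded, and subsumption chains can be long. They left the first order question open.

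This paper shows that first order Horn expressions do have polynomial certificates. For function free expressions, the gap between the upper and lower bounds on the number of queries drops from exponential in $k$ to a factor $O(m)$. The construction does not depend on the syntax of clauses. It therefore also covers arbitrary logic programs without negation, evaluated in finite interpretations.

As in Arias et al. (2004), we count queries and require hypotheses to be Horn expressions of polynomial size. Our membership queries are large direct products of interpretations. The first order results therefore do not give polynomial time algorithms. They also do not give learnability in the stricter sense that charges for the length of each query, used for example by Konev et al. (2018).

Several ingredients are borrowed. Products are a standard tool in learning first order expressions (Khardon, 1999; ten Cate et al., 2013). Discarding a fixed fraction of the candidates with each query follows Hegedűs (1995) and Hellerstein et al. (1996), and replacing a majority vote by a small sample follows Bshouty et al. (1996). The new step is Theorem 3.4: if the candidates nearly agree on every product, then their majority vote is a short Horn expression.

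Finally, we turn to renamable Horn formulas, for which Arias et al. (2004) proved an exponential lower bound. We show that this obstacle disappears in learning from entailment. There the class is properly learnable in polynomial time, and so is the larger class of q-Horn formulas (Boros, Crama, and Hammer, 1990). The closest earlier algorithms require the renaming to be known (Frazier and Pitt, 1993) or learn a propagation complete formula (Kučera, 2022), which can be exponentially larger than a Horn formula (Kučera and Savický, 2020). With assignments as examples, we show that the class is as hard as CNF even when hypotheses are arbitrary circuits.

## 2 Preliminaries

### 2.1 Representation Classes

Fix a finite signature. An *interpretation* is a finite structure with a non-empty domain. Substructures are always induced.

A *rule* is a sentence $\forall \bar v\,(\alpha\to\beta)$. The *antecedent* $\alpha$ is a possibly empty conjunction of atoms. The *consequent* $\beta$ is either `false` or a conjunction of atoms, possibly under existential quantifiers. Atoms may contain function symbols and equality. A rule is a *Horn clause* if $\beta$ is `false` or a single atom. A *Horn expression* is a finite conjunction of rules, which we identify with the set of its rules.

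An expression is *function free* if it consists of Horn clauses without function symbols, constants or equality. Suppose there are $P$ predicates of arity at most $a$. For $m,k\ge1$, let $\mathcal H(m,k)$ be the class of function free expressions with at most $m$ clauses and at most $k$ variables per clause.

Let $N\le Pk^a$ be the number of atoms over $k$ fixed variables. There are at most $2^N(N+1)\le4^N$ Horn clauses over these variables. After padding with tautologies, we may assume $|\mathcal H(m,k)|\le4^{mN}$.

### 2.2 Direct Products

A rule is *active* in an interpretation $x$ if some assignment in $x$ satisfies its antecedent. Let $A(x)$ be the set of rules active in $x$, and let $F(x)\subseteq A(x)$ be the set of rules false in $x$. For a finite set $I$ of interpretations, put

$$A(I)=\bigcap_{x\in I}A(x),\qquad F(I)=A(I)\cap\bigcup_{x\in I}F(x).$$

Thus $A(\emptyset)$ contains every rule and $F(\emptyset)$ is empty. The definition gives

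$$F(I\cup J)=A(I)\cap A(J)\cap\bigl(F(I)\cup F(J)\bigr).\tag{1}$$

For non-empty $I$, let $\prod I$ be the direct product of its members. The following is a form of the preservation theorem of Horn (1951).

**Lemma 2.1** *The rules false in $\prod I$ are exactly those in $F(I)$.*

**Proof:** An assignment in the product consists of one assignment in each factor. It satisfies an antecedent, or a consequent, iff all its components do. It therefore falsifies a rule iff every component satisfies the antecedent and some component fails the consequent. ■

### 2.3 Learning with Queries and Certificates

A membership query asks whether an interpretation satisfies the target. An equivalence query proposes a hypothesis. The answer is `Yes` if the hypothesis and the target agree on all interpretations, and is a counterexample otherwise. The learner knows bounds on the parameters of the target and must obtain the answer `Yes`.

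Let $f$ be any boolean function on interpretations. A set $Q$ of interpretations is a *certificate for $f$* against a class $\mathcal B$ if every member of $\mathcal B$ disagrees with $f$ somewhere on $Q$. Its size is $|Q|$. A class has *polynomial certificates* if there are polynomials $p,q$ in its parameters such that every $f$ without a representation of size $p$ has a certificate of size at most $q$.

## 3 Saturation

In this section $V$ is a non-empty finite set of Horn expressions with at most $m$ rules each, and

$$\varepsilon=\frac1{4m}.$$

For a set $R$ of rules, let $\mu(R)$ be the fraction of members of $V$ that contain a rule from $R$. The function $\mu$ is monotone and subadditive.

**Definition 3.1** *A finite set $I$ of interpretations is* positive *if $\mu(F(I))\le\varepsilon$,* negative *if $\mu(F(I))\ge1-\varepsilon$, and* splitting *otherwise. The same words apply to an interpretation $x$ through the set $\{x\}$.*

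By Lemma 2.1, for non-empty $I$ the number $\mu(F(I))$ is the fraction of $V$ that rejects $\prod I$. For the rest of the section, fix a finite set $\mathcal X$ of interpretations and **assume that no subset of $\mathcal X$ is splitting**.

**Lemma 3.1** *A union of positive subsets of $\mathcal X$ is positive.*

**Proof:** If $I$ and $J$ are positive, Eq. (1) gives $\mu(F(I\cup J))\le2\varepsilon<1-\varepsilon$. So $I\cup J$ is not negative, and hence is positive. The claim follows by induction. ■

The following procedure accounts for the negative members of $\mathcal X$ in rounds.

**Saturation**

1. Set $Y_1=\mathcal X$ and $i=1$.
2. If $Y_i$ contains no negative interpretation, stop.
3. Let $I_i$ be a negative subset of $Y_i$ that is maximal under inclusion.
4. Let $J_i$ be the set of positive interpretations in $I_i$.
5. Let $D_i=\{x\in I_i : J_i\cup\{x\}\text{ is negative}\}$.
6. Set $Y_{i+1}=Y_i\setminus D_i$, increase $i$, and return to step 2.

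Each $J_i$ is positive by Lemma 3.1. In particular, a positive interpretation is never removed.

**Lemma 3.2** *If rounds $i<j$ both take place, then $\mu(F(I_i)\cap F(I_j))\le\varepsilon$.*

**Proof:** It suffices to find a positive set $K$ with $F(I_i)\cap F(I_j)\subseteq F(K)$.

*Case 1.* Some $x\in I_j$ lies outside $I_i$. Since $x\in Y_i$, the maximality of $I_i$ shows that $K=I_i\cup\{x\}$ is positive. A rule in $F(I_j)$ is active in $x$. If it is also in $F(I_i)$, then it is in $F(K)$ by Eq. (1).

*Case 2.* $I_j\subseteq I_i$. No member of $I_j$ was removed in round $i$, so $J_i\cup\{x\}$ is positive for every $x\in I_j$. By Lemma 3.1, $K=J_i\cup I_j$ is positive. A rule in $F(I_i)$ belongs to $A(J_i)$. If it is also in $F(I_j)$, then it is in $F(K)$. ■

**Lemma 3.3** *The procedure stops after fewer than $2m$ rounds.*

**Proof:** Suppose that rounds $1,\dots,2m$ take place. For $g\in V$, let $s(g)$ count the indices $i\le2m$ for which $g$ meets $F(I_i)$. Let $t(g)$ count the pairs $i<j\le2m$ for which $g$ meets $F(I_i)\cap F(I_j)$.

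For each index counted by $s(g)$, choose a rule in $g\cap F(I_i)$. At most $m$ indices are the first to choose their rule. Every other index forms a counted pair with an earlier one, so $s(g)\le m+t(g)$. Averaging over $V$ and applying Lemma 3.2 gives

$$2m(1-\varepsilon)\le m+\binom{2m}{2}\varepsilon .$$

This says $2m-\frac12\le\frac32m-\frac14$, which is false for $m\ge1$. ■

For a conjunction of atoms $\psi$ and a rule $c$, let $\psi*c$ be the rule obtained by adding $\psi$, on fresh variables, to the antecedent of $c$. It is false in $x$ iff $\psi$ is satisfiable in $x$ and $c$ is false in $x$. Call $\psi$ a *guard for round $i$* if it is satisfiable in every member of $I_i$ and in no other member of $Y_i$.

**Theorem 3.4** *Let $|\mathcal X|<2^n$.*

*(a) Every round has a guard that is a conjunction of at most $n$ antecedents of rules occurring in $V$.*

*(b) For any choice of guards $\psi_i$, there is an expression $h$ that accepts every positive member of $\mathcal X$ and rejects every negative one. It has at most $2m^2n$ rules, each of the form $\psi_i*c$ with $c$ occurring in $V$.*

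**Proof:** We use the following observation twice. If each of fewer than $2^n$ items is served by at least half of $V$, then some $n$ members of $V$ together serve all the items. Indeed, $n$ random members miss a given item with probability at most $2^{-n}$.

(a) Say that $g$ serves $x\in Y_i\setminus I_i$ if $g$ meets $F(I_i)$ but not $F(I_i\cup\{x\})$. The set $I_i$ is negative and $I_i\cup\{x\}$ is positive, so at least a fraction $1-2\varepsilon\ge\frac12$ of $V$ serves $x$. When $g$ serves $x$, no rule of $g\cap F(I_i)$ is active in $x$.

Choose $n$ expressions that together serve all such $x$. From each one that meets $F(I_i)$, take one rule in $F(I_i)$. The conjunction of their antecedents, on disjoint variables, is a guard.

(b) Let $G_i=A(J_i)\setminus F(J_i)$. Every rule of $G_i$ is true in every member of $J_i$.

Say that $g$ serves $x\in D_i$ if $g$ meets $F(J_i\cup\{x\})$ but not $F(J_i)$. Again at least half of $V$ serves $x$. By Eq. (1), such a $g$ contains a rule of $G_i$ that is false in $x$. Choose $n$ expressions that together serve all of $D_i$, and let $R_i$ consist of their rules that lie in $G_i$. Define

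$$h=\bigwedge_i\ \bigwedge_{c\in R_i}\psi_i*c .$$

Since $|R_i|\le mn$, Lemma 3.3 bounds the number of rules by $2m^2n$.

A negative $x\in\mathcal X$ belongs to some $D_i\subseteq I_i$. Then $\psi_i$ is satisfiable in $x$ and some rule of $R_i$ is false in $x$, so $h$ rejects $x$.

A positive $x\in\mathcal X$ belongs to every $Y_i$. If $\psi_i$ is satisfiable in $x$, then $x\in I_i$, hence $x\in J_i$, and all of $R_i$ is true in $x$. So $h$ accepts $x$. ■

**Remark 3.1** The sets $I_i$ take the place of the negative assignments in the propositional certificate of Arias et al. (2004), and the sets $K$ take the place of their intersections. We never group rules by consequent or follow a subsumption chain, so neither of their two obstacles arises.

## 4 Certificates for first order Horn expressions

Fix a binary encoding of expressions and interpretations. Let $\mathcal B$ be any class of Horn expressions with at most $m$ rules and fewer than $L$ bits. Let $\mathcal X_n$ be the set of interpretations with fewer than $n$ bits. Then $|\mathcal B|<2^L$ and $|\mathcal X_n|<2^n$. As in the propositional setting, $n$ measures the size of an instance.

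Call an expression *$n$-short* if it has at most $2m^2n$ rules, each obtained from a rule occurring in $\mathcal B$ by adding at most $n$ antecedents of such rules. Its length is polynomial in $m$, $L$ and $n$.

**Theorem 4.1** *For every $f$ and $n$, either some $n$-short Horn expression agrees with $f$ on $\mathcal X_n$, or $f$ has a certificate against $\mathcal B$ of size at most $3mL$.*

**Proof:** Suppose that no such expression exists. We claim that for every non-empty $V\subseteq\mathcal B$ there is an interpretation on which at least a fraction $\varepsilon$ of $V$ disagrees with $f$.

*Case 1.* Some $I\subseteq\mathcal X_n$ is splitting. Then $\prod I$ works, whichever value $f$ gives it.

*Case 2.* No subset is splitting. The expression $h$ of Theorem 3.4 is $n$-short, so it differs from $f$ on some $x\in\mathcal X_n$. At least a fraction $1-\varepsilon$ of $V$ agrees with $h$ on $x$.

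Start with $V=\mathcal B$. Repeatedly add such an interpretation to $Q$, and discard the expressions that disagree with $f$ on it. After $3mL$ steps, fewer than $2^Le^{-3L/4}<1$ expressions remain. ■

**Theorem 4.2** *There is an algorithm that learns $\mathcal B$ with at most $3mL+\log_2\ell+1$ queries, where $\ell\ge1$ bounds the length of the counterexamples. The algorithm need not know $\ell$. Each hypothesis is a Horn expression of length polynomial in $m$, $L$ and the longest counterexample received so far.*

**Proof:** Let $V$ be the set of members of $\mathcal B$ consistent with the answers so far, and start with $n=1$. If some subset of $\mathcal X_n$ is splitting, ask a membership query on its product. Otherwise ask an equivalence query with the expression of Theorem 3.4. If the counterexample lies outside $\mathcal X_n$, double $n$ until it lies inside. All these steps are finite computations.

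Each membership query, and each counterexample already in $\mathcal X_n$, removes at least a fraction $\varepsilon$ of $V$. The target is never removed, so there are fewer than $3mL$ such queries. At most $\log_2(2\ell)$ counterexamples increase $n$, and one query receives `Yes`.

The algorithm also terminates when no bound on counterexamples is imposed. The value on $x$ of a hypothesis, or of a member of $\mathcal B$, depends only on which rules occurring in $\mathcal B$ are active in $x$ and which are false. There are finitely many such patterns. Once $\mathcal X_n$ contains an example of every realizable pattern, every counterexample shrinks $V$. ■

**Remark 4.1** Hypotheses differ from rules of $\mathcal B$ only by having longer antecedents. Thus definite programs are learned by definite programs, and range restricted expressions by range restricted expressions.

## 5 Certificates for function free expressions

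For function free expressions the instance size can be eliminated, and clauses in the hypothesis need only $3k$ variables. Put

$$n_0=P(3k)^a+3k,\qquad \mathcal H'=\mathcal H(2m^2n_0,\,3k).$$

A clause that is false in a substructure of $x$ is false in $x$. Hence an interpretation with a negative substructure is negative.

**Lemma 5.1** *Let $V\subseteq\mathcal H(m,k)$ be non-empty, and suppose that no interpretation is splitting. Then some $h\in\mathcal H'$ accepts exactly the positive interpretations.*

**Proof:** We first show that every negative interpretation has a negative substructure with at most $2k$ elements. Let $y$ be a minimal negative substructure, with $d$ elements, and assume $d\ge2$. For each $g\in V$ that rejects $y$, fix an assignment falsifying one of its clauses. This assignment uses at most $k$ elements. Deleting any element of $y$ gives a positive interpretation, so each element is used by at least a fraction $1-2\varepsilon\ge\frac12$ of $V$. Hence $d/2\le k$.

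Let $\mathcal X$ contain all interpretations with at most $3k$ elements, up to isomorphism. Then $|\mathcal X|<2^{n_0}$, and by Lemma 2.1 no subset of $\mathcal X$ is splitting. Run Saturation on $\mathcal X$.

For round $i$, choose a negative substructure $y_i$ of $\prod I_i$ with at most $2k$ elements. Let $\psi_i$ be the conjunction of all atoms true in $y_i$, with the elements read as variables. We check that $\psi_i$ is a guard.

- The projections show that $\psi_i$ is satisfiable in every member of $I_i$.
- Suppose an assignment $\theta$, defined on all elements of $y_i$, satisfies $\psi_i$ in some $x\in Y_i\setminus I_i$. Then $e\mapsto(e,\theta(e))$ embeds $y_i$ as an induced substructure of $(\prod I_i)\times x$. So $I_i\cup\{x\}$ is negative, contradicting maximality.

Theorem 3.4(b) now gives $h\in\mathcal H'$ that is correct on $\mathcal X$. Consider an arbitrary interpretation $x$. If $x$ is negative, it has a negative substructure in $\mathcal X$, so $h$ rejects $x$. If $h$ rejects $x$, it rejects a substructure with at most $3k$ elements. That substructure is negative, and therefore so is $x$. ■

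**Theorem 5.2** *Every $f$ that is not represented in $\mathcal H'$ has a certificate against $\mathcal H(m,k)$ of size at most $6m^2N$. The class $\mathcal H(m,k)$ is learnable with at most $6m^2N$ queries and hypotheses in $\mathcal H'$.*

**Proof:** Start with $V=\mathcal H(m,k)$. If a splitting interpretation exists, ask a membership query on it. Otherwise ask an equivalence query with the expression of Lemma 5.1. Every membership answer and every counterexample eliminates at least a fraction $\varepsilon$ of $V$. After $6m^2N$ such answers, at most $4^{mN}e^{-3mN/2}<1$ expressions would remain. So a target in the class is identified within $6m^2N$ queries.

If the answers are instead given according to $f$, no equivalence query receives `Yes`. The examples collected until $V$ becomes empty form the certificate. ■

**Remark 5.1** This strategy is effective. A splitting interpretation remains splitting if we keep only one falsifying assignment for each $k$-variable clause that it falsifies. So it suffices to search interpretations with at most $k4^N$ elements.

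**Remark 5.2** The bound is within a factor $O(m)$ of optimal, by a VC dimension argument as in Khardon (1999). Use $k$ unary predicates to name $k$ objects. Use $2\lceil\log_2m\rceil$ nullary predicates to write one of $m$ tags and its complement in binary. Suppose the other predicates supply $N'\ge N/2$ atoms. Consider the $mN'$ interpretations that carry one tag and make exactly one of these atoms false. One clause per tag, with consequent `false`, suffices to shatter them. Hence $\Omega(mN)$ queries are necessary (Maass and Turán, 1992).

## 6 Learning from entailment

In learning from entailment, an example is a clause, and its label says whether the target implies it. As in Section 6 of Arias et al. (2004), examples need not be Horn. Their translation extends to the function free setting.

For an interpretation $x$, read its elements as variables. Let $C_x$ be the clause whose antecedent is the conjunction of the atoms true in $x$, and whose consequent is the disjunction of the atoms false in $x$.

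**Lemma 6.1** *For function free $g$, we have $x\models g$ iff $g\not\models C_x$.*

**Proof:** The interpretation $x$ falsifies $C_x$, which gives one direction. If $x$ falsifies a clause $c$ of $g$ under $\theta$, then $c\theta$ is a subclause of $C_x$, so $g\models C_x$. ■

**Theorem 6.2** *The class $\mathcal H(m,k)$ is learnable from entailment with at most $6m^2N$ queries and hypotheses in $\mathcal H'$.*

**Proof:** Maintain $V$ as before. Call a clause *common* if at least a fraction $1-\varepsilon$ of $V$ implies it, and *rare* if at most a fraction $\varepsilon$ does. If some clause is neither, ask a membership query on it.

Otherwise no interpretation is splitting, by Lemma 6.1, and we propose the expression $h$ of Lemma 5.1. It suffices to show that $h$ implies exactly the common clauses, since the count in Theorem 5.2 then applies.

If $h\not\models C$, some finite model of $h$ falsifies $C$. This model is positive, so $C$ is rare.

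Conversely, let $C$ be rare. Fix a finite non-empty set of variables containing those of $C$, and let $b$ be an atom over it. An expression that implies both $C\vee b$ and $C\vee\neg b$ implies $C$. Since $1-2\varepsilon>\varepsilon$, these two clauses cannot both be common, so one is rare. Repeating this for every atom extends $C$ to a rare clause of the form $C_x$. By Lemma 6.1, $x$ is positive. Thus $x$ satisfies $h$ and falsifies $C$. ■

## 7 A polynomial time algorithm for renamable Horn

We now consider propositional formulas over $n$ variables. A *weighting* gives each literal a weight in $\{0,\frac12,1\}$, so that complementary literals have total weight 1. A clause is *light* if its weights sum to at most 1, and *heavy* otherwise. A CNF is *q-Horn* if some weighting makes all its clauses light. It is *renamable Horn* if this is possible with weights in $\{0,1\}$.

We use three standard facts (Lewis, 1978; Boros et al., 1990).

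1. Resolvents and subclauses of light clauses are light. So all prime implicates of a formula with light clauses are light.
2. Given a set of clauses, a weighting of either kind that makes them light can be found in polynomial time, if one exists.
3. A model of a q-Horn formula that extends a given partial assignment can be found in polynomial time, if one exists.

The algorithm guesses a weighting and attempts to learn with it. The next lemma shows that a failed attempt exposes an error in the guess. Its main loop adapts those of Angluin et al. (1992) and Frazier and Pitt (1993). For Horn targets, its invariant and the pairwise independence of the stored examples are due to Arias and Balcázar (2011) and Hellerstein and Kletenik (2011).

**Lemma 7.1** *Let the target $T$ be any CNF with at most $m$ clauses, and fix any weighting. In polynomial time, a learner from entailment can either identify $T$ or find a heavy prime implicate of $T$. All clauses in its hypotheses are light.*

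**Proof:** Rename variables so that each has weight 1 or $\frac12$. Let $X$ be the set of variables of weight 1. Let $E$ consist of the variables in $X$ and all clauses with at most two literals over the other variables, including the empty clause. Then $|E|=O(n^2)$, and the light clauses are those of the form $s\to e$ with $s\subseteq X$ and $e\in E$.

For $S\subseteq E$, define

$$\Phi(S)=\{e\in E: T\models (S\cap X)\to e\}.$$

This set can be computed with $|E|$ queries. The operator $\Phi$ is monotone, $S\cap X\subseteq\Phi(S)$, and $\Phi(\Phi(S))=\Phi(S)$. Call $S$ *closed* if $\Phi(S)\subseteq S$. For an assignment $u$, let $S(u)$ be the set of members of $E$ true in $u$.

*Witnesses.* Call $u$ a *witness* if $u\not\models T$ and $S(u)$ is closed. Given a witness, start from the clause falsified only by $u$, and delete literals as long as $T$ still implies the result. This yields a prime implicate falsified by $u$. If it were a light clause $s\to e$, we would have $s\subseteq S(u)$ and hence $e\in\Phi(S(u))\subseteq S(u)$, a contradiction. So it suffices to identify $T$ or find a witness.

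*The main loop.* Keep an initially empty list $S_1,\dots,S_r$ of sets that are not closed. While $r\le m$, propose

$$h=\bigwedge_i\ \bigwedge_{e\in\Phi(S_i)}\bigl((S_i\cap X)\to e\bigr).$$

Since $T\models h$, a counterexample is a clause implied by $T$ but not by $h$. By Fact 3 we can find a model $u$ of $h$ that falsifies it, and then $u\not\models T$.

If $S(u)$ is closed, $u$ is a witness. Otherwise find the first $j$ for which $S_j\cap S(u)$ is a proper subset of $S_j$ and is not closed, and replace $S_j$ by this intersection. If there is no such $j$, append $S(u)$. Each set shrinks at most $|E|$ times, so the loop has at most $(m+1)(|E|+1)$ iterations.

*The invariant.* We claim that

$$\Phi(S_i\cap S_j)\subseteq S_j\quad\text{for all } i<j.\tag{2}$$

Suppose position $j$ changes, treating an appended position as having previously held $E$. For $i<j$, either $S_i\cap S(u)$ is closed or $S_i\subseteq S(u)$. In both cases $\Phi(S_i\cap S(u))\subseteq S(u)$, in the second because $u\models h$. By monotonicity,

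$$\Phi(S_i\cap S_j\cap S(u))\subseteq S_j\cap S(u),$$

as required. For pairs in which $j$ is the smaller index, monotonicity alone preserves Eq. (2).

*Extracting a witness.* Suppose $r$ reaches $m+1$. For each $j$, choose $e_j\in\Phi(S_j)\setminus S_j$. The set $S_j$ is an intersection of sets $S(u)$, so one of the assignments used to form it, say $u_j$, falsifies $e_j$. Define the following assignments, for $i<j$ in the second case.

- $w_j$ makes true exactly the variables of $X$ that lie in $S_j$, and agrees with $u_j$ outside $X$.
- $z_{ij}$ makes true exactly the variables of $X$ that lie in $\Phi(S_i\cap S_j)$, and agrees with $u_j$ outside $X$.

Each $w_j$ falsifies $(S_j\cap X)\to e_j$, and hence falsifies $T$. So two of them, say $w_i$ and $w_j$ with $i<j$, falsify the same clause of $T$. By Eq. (2) and the inclusion $S_i\cap S_j\cap X\subseteq\Phi(S_i\cap S_j)$, the assignment $z_{ij}$ agrees with $w_i$ and $w_j$ wherever they agree with each other. It therefore falsifies that clause too.

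Moreover, $\Phi(S(z_{ij}))=\Phi(S_i\cap S_j)$. Members of this set that lie in $X$ are true in $z_{ij}$ by definition. The other members lie in $S_j\subseteq S(u_j)$ and mention no variable of $X$, so they are true in $z_{ij}$ as well. Thus $S(z_{ij})$ is closed and $z_{ij}$ is a witness. We find one by testing all pairs. ■

**Theorem 7.2** *Renamable Horn formulas and q-Horn formulas are each properly learnable from entailment in polynomial time.*

**Proof:** Keep an initially empty set $\Pi$ of prime implicates of the target. Choose a weighting that makes $\Pi$ light, with weights in $\{0,1\}$ in the renamable case. Facts 1 and 2 allow this. Apply Lemma 7.1. If it returns a heavy prime implicate, add that clause to $\Pi$ and repeat.

A heavy clause has a heavy subclause with at most three literals, and this subclause is light under every later weighting. So no such subclause arises twice, and there are $O(n^3)$ repetitions. Every hypothesis is light under the current weighting, and so belongs to the class being learned. ■

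Query complexity bounds certificate size from above, so both classes have polynomial entailment certificates. In contrast, certificates for renamable Horn that consist of assignments can require size $\frac13 2^{2n/3}$ (Arias et al., 2004, Theorem 8.4).

## 8 A hardness result for renamable Horn

The lower bound just quoted applies to renamable Horn hypotheses. Its device of hiding the orientation inside blocks of variables also gives a result for general hypotheses.

**Theorem 8.1** *Suppose renamable Horn formulas are learnable from assignments in polynomial time, with boolean circuits as hypotheses. Then so are arbitrary CNF formulas.*

**Proof:** Let $\varphi$ be a CNF with $m$ clauses over $x_1,\dots,x_n$. Replace each $x_i$ by a block of variables $v_{i1},\dots,v_{iK}$. Take strings $c_i\in\{0,1\}^K$ beginning with $01$, and let $w_{ij}$ be the literal $v_{ij}\oplus c_i[j]$. Let $T_c$ consist of

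- $w_{ij}\leftrightarrow w_{i1}$ when $c_i[j]=0$, and $w_{ij}\leftrightarrow w_{i2}$ when $c_i[j]=1$;
- $\neg w_{i1}\vee\neg w_{i2}$ for every $i$;
- the clauses of $\varphi$, with $x_i$ replaced by $\neg w_{i2}$ and $\neg x_i$ replaced by $\neg w_{i1}$.

This formula is Horn in the literals $w_{ij}$, so it is renamable Horn. In any model, block $i$ equals $0^K$, $1^K$ or $c_i$. On assignments whose blocks are all constant, $T_c$ computes $\varphi$.

Choose $K=O(\log(2mn))$ so that $2^{K-2}$ exceeds the learner's time bound $\tau$ for formulas of this size. Simulate the learner for $\tau$ steps. Answer a membership query using the oracle for $\varphi$ if all its blocks are constant, and answer `No` otherwise. For an equivalence query, identify the variables within each block and submit the resulting circuit to the oracle for $\varphi$. Stop on `Yes`, and otherwise return the counterexample with each bit repeated $K$ times.

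The simulation does not depend on $c$. By the choice of $K$, each $c_i$ can be chosen to differ from block $i$ of every membership query. For this $c$, all answers given to the learner are correct for $T_c$. Hence, unless the simulation has already stopped with `Yes`, the learner proposes a circuit equivalent to $T_c$ within $\tau$ steps. Its restriction is equivalent to $\varphi$. ■

**Remark 8.1** If one-way functions secure against polynomial size circuits exist, membership queries do not help in polynomial time prediction of CNF (Angluin and Kharitonov, 1995). If local pseudorandom generators of every polynomial stretch exist, CNF is not PAC learnable in polynomial time (Daniely and Vardi, 2021). Under these assumptions, renamable Horn formulas cannot be learned from assignments in polynomial time with any polynomially evaluable hypotheses.

## 9 Conclusion

The paper shows that first order Horn expressions have polynomial certificates, and hence can be learned with polynomially many queries and short Horn hypotheses. It also shows that the difficulty of renamable Horn formulas depends on the form of the examples. The results are collected below.

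| *Class* | *Examples* | *Result* | |
|---|---|---|---|
| first order Horn | interpretations | $3mL+\log_2\ell+1$ queries\* | (Th. 4.2) |
| function free Horn | interpretations or clauses | $6m^2N$ queries\* | (Th. 5.2, 6.2) |
| renamable Horn, q-Horn | clauses | polynomial time | (Th. 7.2) |
| renamable Horn | assignments | as hard as CNF | (Th. 8.1) |

\* The length of membership queries is not charged.

Several questions are not settled here. A factor $m$ separates Theorem 5.2 from the VC dimension bound. Theorem 6.2 uses non-Horn clauses as queries and does not cover function symbols. It would also be interesting to extend Theorem 7.2 to other classes with efficient inference, such as extended Horn and balanced formulas.
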